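# SLOWLY DRIFTING LAGS AND ROBUST STABILITY IN DYNAMIC GAMES: A CONVERSE DISSIPATIVITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small-gain and dissipativity arguments prove stability by examining the players one at a time. This paper identifies a robustness property for which the dissipativity method loses nothing. Consider continuous adjustment dynamics on compact convex sets, differentiable at an interior equilibrium. We prove that two statements are equivalent: (i) the mean-square gain from mistakes to deviations is bounded uniformly over information lags of arbitrary size that vary independently and sufficiently slowly; (ii) every player satisfies a strict dissipation inequality whose storage function and supply rates are polynomials, unrestricted in sign, of filtered signals. We also treat functional difference equations with compact action sets and continuous best replies. For each bound $d\in(0,1)$ on the rate of change of the lags, we determine exactly the worst long-run average of any continuous quantity, in the limit of mistakes that are small on average.

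## 1. Introduction

Players react to information that reaches them late. A modeller is usually unable to answer three questions about this process:

1. How long are the lags? When no bound is known, a useful conclusion must be independent of their size.

2. How fast do they change? Exactly constant lags are an idealization. Lags that jump freely are the opposite extreme, since they can reorder the past and replay its worst moments.

3. How is the information used? Players may smooth their observations, adjust gradually and make mistakes.

Karafyllis, Jiang and Athanasiou [5] asked which conclusions survive uncertainty of this kind. They proved that cyclic small-gain conditions make a Nash equilibrium globally stable for a large class of expectation rules, including freely jumping lags. When the lags change slowly, other tests become available: Lyapunov–Krasovskii functionals [2], dissipativity [12,21], integral quadratic constraints [4,10] and dynamic supply rates [6]. For nonlinear systems these are used as sufficient conditions. When they fail, one does not know whether the fault lies with the equilibrium or with the test. This leads to our question:

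"If an equilibrium withstands all slowly changing lags, can this always be proved by examining the players one at a time?"

The answer is yes, when "withstands" includes a uniform bound on the effect of mistakes. We prove the following.

- For differential equations on compact convex sets, with a continuous right-hand side that is differentiable at an interior equilibrium, a uniform mean-square gain under slow drift is equivalent to player-by-player dissipativity with polynomial dynamic supply rates (Theorem 3.1). No monotonicity or fading-memory assumption is made.

- In the same setting, dissipation inequalities give the exact worst long-run average of any continuous quantity as drift and mistakes tend to zero, whether or not the equilibrium is stable (Theorem 3.2).

- For functional difference equations on compact sets with a continuous right-hand side, the worst long-run average under vanishing mistakes is the value of a linear program over measures, for every drift bound $0<d<1$ (Theorem 2.3).

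The closest earlier result is the theorem of Poolla and Tikku [15]. For a linear time-invariant plant, it states that frequency-dependent scaling is an exact test against arbitrarily slowly varying structured linear perturbations. Theorem 3.1 is a nonlinear counterpart in which the perturbations are only delays. The nonlinear converse theorems in [3,7,17] let an adversary choose an entire subsystem from a class with prescribed gain or passivity. Here all subsystems are fixed, and the adversary chooses lags and small mistakes. For linear systems, Lewis and Anderson [8] proved a necessity theorem for diagonal dominance under constant delays, and Meissen et al. [11] related supply rates to separable quadratic storage functions. We know of no published converse for nonlinear systems under smooth, slowly varying lags.

The proofs begin with convex duality, used for time averages as in [19]. Duality yields a distribution of situations in which the players, statistically, send what they receive. The main difficulty is to realize this distribution in time, because a slowly varying lag preserves the order of events. We construct one sequence of events that remains almost unchanged, as an ordered sequence, under every permutation of its labels. The construction adapts the nesting method of Ornstein, Rudolph and Weiss [13]. A two-letter instance of the phenomenon is the near-coincidence of a Thue–Morse word with its complement [1].

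The lags that we construct are very long, so the necessity statements do not apply when a bound on their size is known. They also concern paths with small mistakes. We do not claim that failure of the test produces a non-convergent path free of mistakes.

Section 2 develops the difference-equation case, starting from the Cournot oligopoly. Section 3 treats general adjustment dynamics. Section 4 compares slow drift with constant and with faster lags, and Section 5 concludes. The longer proofs are in the Appendix.

**Notations**

∗ $|x|$ is the Euclidean norm, and $|\Omega|$ is the cardinality of a finite set.

∗ $\langle u\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t u(s)\,ds$ is the long-run average of $u$. The density of a set of times is the long-run average of its indicator.

∗ A linear map applied to a tuple of vectors acts on each entry.

∗ An inequality between measures is required on all Borel sets.

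## 2. Cournot Oligopoly with Drifting Lags

Firm $i=1,\dots,n$ chooses $q_i\in[0,Q_i]$ and has a continuous best reply $f_i$ to the outputs of its rivals. Demand and costs may be nonlinear. We use the adjustment model of [5] with constant inertia $\theta_i\in[0,1)$ and with expectations that are fixed convex combinations of lagged observations. We add a mistake $w_i$:

$$
\begin{aligned}
q_i(t)&=\theta_i q_i(t-\tau_i(t))+(1-\theta_i)f_i\big((q^{\exp}_{i,j}(t))_{j\ne i}\big)+w_i(t),\\
q^{\exp}_{i,j}(t)&=\sum_l a_{i,j,l}\,q_j(t-\tau_{i,j,l}(t)).
\end{aligned}\tag{2.1}
$$

Call each lagged term a *link*. Let $E$ be the finite set of links and $h_e$ the coordinate projection selecting the action carried by link $e$. Let $S$ be the set of action profiles and $Y=\prod_{e\in E}h_eS$. Then (2.1) has the form

$$
q(t)=g(y(t))+w(t),\qquad y_e(t)=h_e\,q(t-\tau_e(t)).\tag{2.2}
$$

In this section we assume only that $S$ is a nonempty compact subset of a Euclidean space and that $g:Y\to S$ is continuous. Finite games with single-valued best replies are therefore included.

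**Definition 2.1:** *The lags have drift at most $d\in[0,1)$ if, for some $0<r\le T$, each $\tau_e:[0,\infty)\to[r,T]$ is $C^1$ with $|\dot\tau_e|\le d$. A path consists of such lags and a Borel function $q:[-T,\infty)\to S$. Its mistake $w$ is defined by (2.2). For continuous $c:S\to\mathbb R$, put*

$$
J_c(d)=\lim_{\delta\downarrow0}\ \sup\{\langle c(q)\rangle:\ \text{paths with drift at most } d \text{ and } \langle|w|\rangle\le\delta\}.\tag{2.3}
$$

The supremum is over all $T$, and different links have unrelated lags. Paths with $w=0$ exist by the method of steps. The function $c$ may measure price, welfare loss or distance from equilibrium.

**Definition 2.2:** *For a probability measure $\nu$ on $Y$, let $\nu_e$ be the law of the observation $y_e$ and $m_e$ the law of the action $h_eg(y)$. We call $\nu$ $d$-consistent if*

$$
(1-d)\nu_e\le m_e\le(1+d)\nu_e\qquad\text{for all }e\in E.\tag{2.4}
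$$

Thus each action is observed about as often as it is played. Correlations between different observations are unrestricted.

**Theorem 2.3:** *Let $0<d<1$ and let $c:S\to\mathbb R$ be continuous. The following numbers are equal:*

*(i) $J_c(d)$;*

*(ii) the maximum of $\int c(g(y))\,d\nu(y)$ over $d$-consistent $\nu$;*

*(iii) the infimum of those $\gamma$ for which there are continuous $W_e:h_eS\to\mathbb R$ with*

$$
c(g(y))+\sum_eW_e(h_eg(y))\le\gamma+\sum_e\big(W_e(y_e)-d\,|W_e(y_e)|\big)\quad\text{for all }y\in Y.\tag{2.5}
$$

*The value (2.3) is unchanged if only periodic, piecewise constant paths with $C^\infty$ lags of the same period are allowed.*

Call a Nash equilibrium $q^*$ *stable in the mean at drift $d$* if $J_c(d)=0$ for $c(q)=|q-q^*|$.

**Corollary 2.4:** *For $0<d<1$, $q^*$ is stable in the mean at drift $d$ if and only if $g(y)=q^*$ almost surely under every $d$-consistent measure. If $S$ is finite, a finite linear program decides this property.*

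This follows at once from the equality of (i) and (ii).

**Remarks and Examples about system (2.2):**

**a)** Inequality (2.5) comes from differentiating the classical Krasovskii functional $\sum_e\int_{t-\tau_e(t)}^tW_e(h_eq(s))\,ds$. For $W_e\ge0$ its right-hand side contains the familiar factor $1-d$. The theorem shows that functionals of this form give exact bounds.

**b)** In (2.1) each link is read by one firm. If $c(q)=\sum_ic_i(q_i)$, then (2.5) splits into $n$ inequalities, one for each firm, with constants summing to $\gamma$.

**c)** Take $n\ge3$ identical firms with linear demand, constant marginal cost and capacity equal to the monopoly output, normalized to 1. With no inertia and one observation $y_{ij}$ of each rival,

$$g_i(y)=\max\Big\{0,\,1-\tfrac12\sum_{j\ne i}y_{ij}\Big\}.$$

The small-gain conditions of [5] fail. For the output per firm, $c(q)=n^{-1}\sum_iq_i$, Theorem 2.3 gives

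$$J_c(d)=\frac{1+d}{2+d}.$$

For the upper bound, use $g_i(y)\le1-(n-1)^{-1}\sum_{j\ne i}y_{ij}$ and $W_e(s)=-s/[n(n-1)(2+d)]$ in (2.5). For the lower bound, let all observations equal 0 with probability $(1+d)/(2+d)$ and all equal 1 otherwise. This measure is $d$-consistent.

Definition 2.2 ignores the order of events, although the maps $t\mapsto t-\tau_e(t)$ are increasing. The following fact explains why order does not affect the answer.

**FACT I:** *For every nonempty finite set $\Omega$ and $\varepsilon>0$ there is a word $\omega_1\cdots\omega_L$, containing all letters of $\Omega$ equally often, with the following property. For every permutation $\pi$ of $\Omega$ there are $I\subseteq\{1,\dots,L\}$ with $|I|\ge(1-\varepsilon)L$ and a strictly increasing $\sigma:I\to\{1,\dots,L\}$ such that $\omega_{\sigma(p)}=\pi\omega_p$ for $p\in I$.*

**Proof of Fact I:** Let $\mathcal G$ be the permutation group of $\Omega$ and $m=|\mathcal G|$. Fix an integer $M>\max\{1,m/\varepsilon\}$. Let $u_1\cdots u_{mM}$ be a list of the elements of $\mathcal G$, repeated $M$ times. For a word $B$ over $\mathcal G$, write $\pi B$ for letterwise left multiplication by $\pi$. Let $B_0$ consist of the identity alone, and put

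$$B_{k+1}=(u_1B_k)(u_2B_k)\cdots(u_{mM}B_k).$$

Let $\delta_k$ be the least number such that any two words $\pi B_k$, $\pi'B_k$ have a common subsequence containing at least the fraction $1-\delta_k$ of their letters. By left multiplication, it suffices to consider $\pi'$ equal to the identity.

Fix $\pi$ and a shift $s\in\{0,\dots,m-1\}$. Pair block $p$ of $\pi B_{k+1}$ with block $p+s$ of $B_{k+1}$, for $p\le m(M-1)$. For each $p$, exactly one shift gives $\pi u_p=u_{p+s}$. Hence some shift makes at least the fraction $1/m$ of the pairs identical. Each other pair can be matched with loss at most $\delta_k$. Therefore

$$\delta_{k+1}\le 1/M+(1-1/m)\delta_k,$$

and $\delta_k<\varepsilon$ for large $k$. For $k\ge1$, all elements of $\mathcal G$ occur equally often in $B_k$. Applying its letters to one fixed element of $\Omega$ gives the required word. ◁

## 3. Extension to General Adjustment Dynamics

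Player $i$ now has a state $x_i\in X_i\subset\mathbb R^{k_i}$, which contains her action and any auxiliary variables, such as forecasts. Put $X=X_1\times\dots\times X_n$. Each link $e$ has one sender and one reader, and $h_e$ selects some coordinates of the sender's state. Let $\mathrm{Out}(i)$ and $\mathrm{In}(i)$ be the links sent and read by $i$, and let $Y=\prod_eh_eX$. The dynamics are

$$
\dot x_i=F_i\big(x_i,(y_e)_{e\in \mathrm{In}(i)}\big)+w_i,\qquad y_e(t)=h_e\,x(t-\tau_e(t)),\tag{3.1}
$$

or briefly $\dot x=F(x,y)+w$. We place the equilibrium at the origin and assume:

**(H):** *Each $X_i$ is compact and convex and contains 0 in its interior. The map $F$ is continuous on $X\times Y$, vanishes at $(0,0)$ and is differentiable there.*

A *path* of (3.1) consists of lags as in Definition 2.1 and a continuous $x:[-T,\infty)\to X$ that is locally absolutely continuous on $[0,\infty)$. Equation (3.1) defines its mistake $w$.

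Our supply rates depend on smoothed versions of the signals. For a positive integer $H$, called the *order*, put

$$N=H^2,\qquad K=H^3.$$

A signal $s^0$ is passed through the chain $\dot s^k=N(s^{k-1}-s^k)$, $k=1,\dots,K$. This is the classical approximation of a delay line [16]. In economic terms it is repeated adaptive expectation.

Write $\eta=(\eta^0,\dots,\eta^K)\in X^{K+1}$ for the chain variables associated with $x=\eta^0$, and $\xi=(\xi^0,\dots,\xi^K)\in Y^{K+1}$ for those associated with $y=\xi^0$. Let

$$z=(\eta,\xi)\in Z:=X^{K+1}\times Y^{K+1}.$$

The coordinates of $z$ are partitioned among the players by $z_i=(\eta_i,(\xi_e)_{e\in\mathrm{In}(i)})$. A *storage function* is a $C^1$ function $V(z)$ that does not depend on $\xi^0$. Its derivative along the dynamics, with $y$ regarded as a free input, is

$$
\mathcal LV=\nabla_{\eta^0}V\cdot F(\eta^0,\xi^0)+N\sum_{k=1}^K\Big[\nabla_{\eta^k}V\cdot(\eta^{k-1}-\eta^k)+\nabla_{\xi^k}V\cdot(\xi^{k-1}-\xi^k)\Big].\tag{3.2}
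$$

No lag appears in (3.2). We can now state the main result.

**Theorem 3.1:** *Under (H), the following are equivalent.*

*(a) There are $d\in(0,1)$ and $\Gamma>0$ such that every periodic path with $C^\infty$ lags of the same period and drift at most $d$ satisfies*

$$\langle|x|^2\rangle\le\Gamma\langle|w|^2\rangle.\tag{3.3}$$

*(b) For some order $H$ there are polynomial storage functions $V_i(z_i)$ and polynomials $W_e$, all without constant or linear terms, such that for every player $i$ and all $z\in Z$,*

$$
\mathcal LV_i\le-|z_i|^2+\sum_{e\in\mathrm{In}(i)}W_e(\xi_e)-\sum_{e\in\mathrm{Out}(i)}W_e(h_e\eta).\tag{3.4}
$$

*(c) There are $d\in(0,1)$ and $\Gamma>0$ such that, for every $T$, every path with drift at most $d$ and lags at most $T$ satisfies*

$$\int_0^t|x|^2\le\Gamma(1+T)+\Gamma\int_0^t|w|^2\qquad(t\ge0).\tag{3.5}$$

*If in addition $w=0$, then $x(t)\to0$ and $\sup_{t\ge0}|x(t)|^2\le\Gamma(1+T)\sup_{[-T,0]}|x|^2$.*

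*The constants in (a) and (c) may differ. If $F$ is $C^2$ near $X\times Y$ and (a) holds, then every order $H\ge C(1+\Gamma)$ works in (b), where $C$ depends only on $F$, $X$ and the links.*

It is convenient to combine the inequalities (3.4). For a storage function $V$ and functions $W=(W_e)$, put

$$D_{V,W}(z)=\mathcal LV(z)+\sum_e\big[W_e(h_e\eta)-W_e(\xi_e)\big].\tag{3.6}$$

**FACT II:** *Statement (b) holds at order $H$ if and only if $D_{V,W}\le-|z|^2$ on $Z$ for some polynomial storage function $V$ and polynomials $W_e$, all without constant or linear terms.*

**Proof of Fact II:** In one direction, sum (3.4) over $i$. In the other, set $z_j=0$ for all $j\ne i$. The velocities of those variables in (3.2) then vanish, and $W_e(0)=0$. Hence $V_i(z_i)=V(0,\dots,z_i,\dots,0)$ satisfies (3.4). ◁

The same functions give exact information when the equilibrium is unstable. For continuous $c:X\to\mathbb R$, define

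$$
J_c^{\rm slow}=\lim_{\delta\downarrow0}\ \sup\{\langle c(x)\rangle:\ \text{paths with drift at most }\delta\text{ and }\langle|w|^2\rangle\le\delta\},
$$

$$
\gamma_H=\inf_{V,W}\ \max_{z\in Z}\big[c(\eta^0)+D_{V,W}(z)\big].
$$

The infimum is over all polynomial storage functions and polynomials $W_e$ at order $H$, with no restriction on their terms.

**Theorem 3.2:** *Under (H), $J_c^{\rm slow}=\inf_H\gamma_H=\lim_{H\to\infty}\gamma_H$ for every continuous $c$.*

**Remarks and Examples about system (3.1):**

**a)** The model includes best-reply dynamics $\dot q_i=\mu_i(f_i(y_i)-q_i)$, gradient play and adaptive forecasting, whenever (H) holds. In particular, the saturated linear best replies of [5] are allowed at an interior Cournot equilibrium. With one player who reads her own state through several links, (3.1) is a general delay equation $\dot x=F(x,x(t-\tau_1),\dots,x(t-\tau_m))+w$.

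**b)** The theorems concern paths that stay in $X$. If $X$ is forward invariant, as it is for best-reply dynamics, statement (c) includes global asymptotic stability on $X$.

**c)** We do not require $V_i$ or $W_e$ to be nonnegative. This form of dissipativity is often called cyclo-dissipativity. Under sufficiently slow drift, the resulting Krasovskii functional (A.3) nevertheless decreases to zero along every path with $w=0$.

**d)** Each inequality (3.4) is finite-dimensional and involves the dynamics of one player. The players are coupled only through the requirement that sender and reader value a signal by the same function $W_e$.

**e)** Suppose that $F$ is polynomial and $X$ is a box, both with rational data. For fixed order and degree, quantifier elimination decides (b). Increasing the order and degree gives a procedure that terminates exactly when (a) holds.

## 4. Remarks on Constant and Faster Lags

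Two finite games show that slow drift differs from both familiar extremes. Each has three players and payoffs $-(q_i-f_i(q_{-i}))^2$. Players 2 and 3 imitate player 1, so $f_2=f_3=q_1$, and player 1 observes both imitators. There is no inertia, and there are four links.

**Example 4.1 (constant lags do not suffice).** The actions are $0,1,2,3$. Let $\pi=(1\,2)$ and $\pi'=(2\,3)$. Put $f_1(\pi\omega,\pi'\omega)=\omega$ for $\omega\in\{1,2,3\}$, and $f_1=0$ elsewhere. The unique Nash equilibrium is 0. Let $c$ be the indicator of $q_1\ne0$.

Suppose that the lags are constant, and let $A$ and $B$ be the round-trip lags through players 2 and 3. Without mistakes, $q_1(t)=\omega\ne0$ implies, for large $t$, that $q_1(t-A)=\pi\omega$ and $q_1(t-B)=\pi'\omega$. Hence

$$\pi'\pi\omega=q_1(t-A-B)=\pi\pi'\omega.$$

This is impossible, because the two products are distinct 3-cycles. The argument involves nine decisions at fixed offsets from $t$, and every nonzero mistake has size at least 1. Therefore $\langle c(q)\rangle\le9\langle|w|\rangle$ for all constant lags.

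Now choose $\omega$ uniformly from $\{1,2,3\}$. Let the imitators observe $\omega$ and player 1 observe $(\pi\omega,\pi'\omega)$. All the laws in (2.4) are uniform on $\{1,2,3\}$. By Theorem 2.3,

$$J_c(0)=0,\qquad J_c(d)=1\quad\text{for every }0<d<1.$$

Constant time shifts commute, whereas slowly varying ones can imitate arbitrary permutations. A similar contrast between commuting and free shifts occurs in symbolic dynamics [14].

**Example 4.2 (a critical drift rate).** The actions are $0,1,2$. Put $f_1(1,2)=1$, $f_1(1,1)=2$, and $f_1=0$ elsewhere. The cyclic small-gain inequalities fail, because a deviation of size 1 returns with size 2. Nevertheless, for $0<d<1$, the equilibrium 0 is stable in the mean exactly when

$$d<d^*:=1-\varphi^{-1/2}\approx0.214,\qquad\varphi=\frac{1+\sqrt5}{2}.$$

To prove this, take a $d$-consistent measure. Let $p$ and $p'$ be the probabilities that player 1 plays 1 and 2, and put $\kappa=(1-d)^{-2}$. Applying (2.4) twice along each round trip gives

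$$p+p'\le\kappa p,\qquad p\le\kappa p'.$$

A nonzero solution requires $\kappa^{-1}\le\kappa-1$, that is, $\kappa\ge\varphi$. If $p=p'=0$, all players choose 0 almost surely.

Conversely, let $d\ge d^*$, take $p>0$ small, and put $p'=p/\varphi$. Let each link multiply the probabilities of both nonzero actions by $\sqrt\varphi$. The probabilities of action 0 are all close to 1, so (2.4) holds. Give the observation pairs $(1,2)$ and $(1,1)$ probabilities $p$ and $p'$, and pair every remaining nonzero observation with 0. This is possible because $\varphi p=p+p'$ and $\varphi p'=p$. Player 1 then plays 1 and 2 with the assumed probabilities, and Corollary 2.4 applies.

## 5. Conclusions

Under (H), a uniform mean-square gain for slowly drifting lags of arbitrary size can always be certified one player at a time, by polynomials of filtered signals. If no certificate exists, there are smooth periodic lags of arbitrarily small drift that amplify mistakes by an arbitrarily large factor. For continuous difference equations on compact sets, the classical Krasovskii functional gives exact long-run bounds at every drift rate in $(0,1)$.

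Two questions remain open here. One is an exact test for the differential model at a prescribed positive drift rate. The other is how long the lags must be before the worst case is approached.

## Appendix

We use two standard results.

**(M)** [18] Let $\Phi(W,\nu)$ be convex and continuous in $W$, which ranges over a normed space. Let it be affine and weakly continuous in $\nu$, which ranges over the probability measures on a compact metric space. Then $\inf_W\max_\nu\Phi=\max_\nu\inf_W\Phi$.

**(T)** [20] The *transport cost* between two finite measures of equal mass is the least value of $\int|s-s'|^2$ over their couplings. On a compact set it is continuous under weak convergence. Between two sums of equally many atoms of equal weight, it is attained by a permutation.

The first lemma turns Fact I into a statement about lags.

**Lemma A.1:** *Let $\Omega$ be a nonempty finite set with lengths $\ell:\Omega\to(0,\infty)$. Let $0\le d'<d<1$ and $\varepsilon>0$. For a permutation $\pi$ of $\Omega$, put*

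$$B_\pi=\Big\{\omega:\Big|\frac{\ell(\pi\omega)}{\ell(\omega)}-1\Big|>d'\Big\},\qquad\beta(\pi)=\frac{\sum_{\omega\in B_\pi}(\ell(\omega)+\ell(\pi\omega))}{\sum_{\omega\in\Omega}\ell(\omega)}.$$

*There is a periodic partition of $\mathbb R$ into labelled intervals, in which label $\omega$ has length $\ell(\omega)$ and all labels occur equally often, with the following property. For every $\pi$ there is a $C^\infty$ function $\tau\ge1$, of the same period and with $|\dot\tau|\le d$, such that outside a periodic set of density at most $\varepsilon+2\beta(\pi)/(d-d')$:*

*if $t$ lies in an interval labelled $\omega$, then $t-\tau(t)$ lies at the same relative position in an interval labelled $\pi\omega$.*

**Proof:** Put $\kappa=d-d'$. Apply Fact I with a tolerance $\varepsilon_0$ satisfying $8\varepsilon_0\max\ell\le\varepsilon\kappa\min\ell$. Lay out intervals $I_1,\dots,I_L$ according to the word, and repeat them with period $P=\sum_p\ell(\omega_p)$.

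Fix $\pi$, with the set $I$ and map $\sigma$ of Fact I. Call $I_p$ *good* if $p\in I$ and $\omega_p\notin B_\pi$. Let $\psi$ map each good $I_p$ affinely and increasingly onto $I_{\sigma(p)}$, and extend it by $\psi(t+P)=\psi(t)+P$. Then $\psi$ is increasing. Let $G$ be the total length per period of the gaps in its domain plus the gaps in its range. Since labels are equally frequent,

$$G/P\le\beta(\pi)+2\varepsilon_0\max\ell/\min\ell\le\beta(\pi)+\varepsilon\kappa/4.$$

If $G\ge\kappa P$, the asserted density bound exceeds 1 and a constant lag suffices. Assume $G<\kappa P$.

Put $\vartheta(t)=t-\psi(t)$ on good intervals, and hold $\vartheta$ at its last value on each gap. This function is periodic and piecewise affine, with slopes in $[-d',d']$. Each jump equals a gap in the domain minus the corresponding gap in the range. Hence

$$\vartheta=\vartheta_0+\vartheta_+-\vartheta_-,$$

where $\vartheta_0$ is piecewise affine and $d'$-Lipschitz, and $\vartheta_\pm$ are nondecreasing step functions. They increase by $G_\pm$ per period, with $G_++G_-\le G$. Define

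$$\tilde\vartheta_\pm(t)=\kappa t+\inf_{s\le t}\big(\vartheta_\pm(s)-\kappa s\big).$$

The infimum is finite because $G_\pm<\kappa P$. Each $\tilde\vartheta_\pm$ is continuous and piecewise affine, has slopes 0 and $\kappa$, and increases by $G_\pm$ per period. Its slope is $\kappa$ wherever it differs from $\vartheta_\pm$, apart from finitely many points per period. The two therefore differ on a set of length at most $G_\pm/\kappa$ per period.

The function $\vartheta_0+\tilde\vartheta_+-\tilde\vartheta_-$ is periodic, piecewise affine and $d$-Lipschitz. It equals $t-\psi(t)$ outside a set of length at most $G+G/\kappa\le2G/\kappa$ per period. Convolve it with a narrow, even, smooth probability density. This changes it only near its corners, on a set of density at most $\varepsilon/2$. Finally, add a multiple of $P$ to make it at least 1. ◁

**Proof of Theorem 2.3:**

*Step 1: (i) $\le$ (iii).* Suppose that (2.5) holds. Along any path with drift at most $d$, a change of variables gives

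$$\int_0^t\big(W_e(y_e)-d|W_e(y_e)|\big)\le\int_0^tW_e(y_e)(1-\dot\tau_e)=\int_0^tW_e(h_eq)+O(1),$$

where $O(1)$ is bounded in $t$. The function $\Psi=c+\sum_eW_e\circ h_e$ is continuous on the compact set $S$. Thus for every $\varepsilon>0$ there is $C_\varepsilon$ with $\Psi(q)\le\Psi(g(y))+\varepsilon+C_\varepsilon|w|$. Integrating (2.5) yields $\langle c(q)\rangle\le\gamma+\varepsilon+C_\varepsilon\langle|w|\rangle$. Hence $J_c(d)\le\gamma$. In particular, (iii) is finite.

*Step 2: (iii) $=$ (ii).* By (M), the number (iii) equals

$$\max_\nu\ \inf_W\Big[\int c\circ g\,d\nu+\sum_e\Big(\int W_e\,d(m_e-\nu_e)+d\int|W_e|\,d\nu_e\Big)\Big].$$

If (2.4) holds, each term of the sum is nonnegative, and it vanishes at $W_e=0$. If (2.4) fails, some continuous $W_e$ of constant sign makes its term negative, and scaling gives $-\infty$.

*Step 3: discretizing a consistent measure.* Fix a $d$-consistent $\nu$ and $\alpha\in(0,1)$. The density $dm_e/d\nu_e$ lies in $[1-d,1+d]$. Under the probability measure $(dm_e/d\nu_e)(y_e)\,\nu(dy)$, the variable $y_e$ has law $m_e$. So does $h_eg(y')$ under $\nu(dy')$. Conditioning on this common value gives a coupling $\Pi_e$ of the two measures with $y_e=h_eg(y')$ almost surely.

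Partition $Y$ into finitely many small Borel cells $u$, discard those with $\nu(u)=0$, and choose $y^u\in u$. Let $p_e(u,u')$ be the mass of $u\times u'$ under $(1-\alpha)\Pi_e+\alpha\,\nu\otimes\nu$. Then

$$\sum_up_e(u,u')=\nu(u'),\qquad\sum_{u'}p_e(u,u')=r_e(u)\nu(u),\qquad|r_e(u)-1|\le(1-\alpha)d.\tag{A.1}$$

For a sufficiently fine partition, and with $C$ independent of $\alpha$,

$$\sum_{u,u'}p_e(u,u')\,|y^u_e-h_eg(y^{u'})|\le C\alpha,\qquad\sum_u\nu(u)c(g(y^u))\ge\int c\circ g\,d\nu-\alpha.\tag{A.2}$$

*Step 4: replacing couplings by permutations.* We add a scale coordinate, as in Maharam's extension of a nonsingular transformation [9]. Choose $b>1$ and integers $s_-<0<s_+$ with

$$1-d<b^{s_-}\le1-(1-\alpha)d,\qquad1+(1-\alpha)d\le b^{s_+}<1+d.$$

Put $d'=\max_\pm|b^{s_\pm}-1|<d$. Write $1/r_e(u)$ as a convex combination $\sum_{s\in\{s_-,s_+\}}t_e(u,s)b^{-s}$.

Take large integers $L$ and $M$. For each cell $u$ and each $k=1,\dots,L$, let $\Omega$ contain $\lfloor M\nu(u)b^{-k}\rfloor$ letters of class $(u,k)$, each of length $b^k$. For each link $e$, and whenever $1\le k+s\le L$, match

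$$\big\lfloor M\,p_e(u,u')\,t_e(u,s)\,b^{-k-s}\big\rfloor$$

letters of class $(u,k)$ with letters of class $(u',k+s)$. By (A.1), the total leaving class $(u,k)$ is an integer at most $M\nu(u)b^{-k}$. The total entering class $(u',k')$ is an integer at most $M\nu(u')b^{-k'}$. The matching can therefore be chosen as a partial injection. Extend it to a permutation $\pi_e$.

For fixed $L$ and $M\to\infty$, the total length of all letters is $ML+O(1)$. The domain and the range of each partial injection have total length at least $M(L-s_++s_-)-O(1)$, because apart from rounding only the extreme scales lose letters. Matched pairs have length ratio $b^{s_\pm}$. Hence the unmatched fraction of length and $\beta(\pi_e)$ are as small as we wish when first $L$, and then $M$, is chosen large.

*Step 5: (ii) $\le$ (i).* Apply Lemma A.1 to obtain one partition and a lag $\tau_e$ for each $\pi_e$. Let $u(t)$ be the cell of the letter present at time $t$, and put $q(t)=g(y^{u(t)})$. We choose $L$, $M$ and the tolerance in the lemma so that:

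- exceptional times and unmatched letters together have density at most $\alpha$;
- the total length of the letters is at least $ML/2$;
- $\langle c(q)\rangle\ge\sum_u\nu(u)c(g(y^u))-\alpha$.

On link $e$, letters matched from cell $u$ to cell $u'$ have total length at most $ML\,p_e(u,u')/r_e(u)$. They occupy a set of density at most $2p_e(u,u')/(1-d)$. At nonexceptional times in that set, $y_e(t)=h_eg(y^{u'})$. By (A.2),

$$\big\langle|y_e(t)-y_e^{u(t)}|\big\rangle\le C'\alpha,$$

with $C'$ independent of $\alpha$. Since $w(t)=g(y^{u(t)})-g(y(t))$ and $g$ is bounded and uniformly continuous, $\langle|w|\rangle\to0$ as $\alpha\to0$. Also $\langle c(q)\rangle\ge\int c\circ g\,d\nu-2\alpha$. These paths have the periodic form stated in the theorem. ◁

**Proof of Theorem 3.1:** Hypothesis (H) gives $|F(x,y)|\le C|(x,y)|$ on $X\times Y$. The implication (c) ⇒ (a) follows by dividing (3.5) by $t$.

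**(b) ⇒ (c).** Take $V,W$ from Fact II, and consider a path. Put $\eta^0=x$ and run the chain from $\eta^k(-T)=0$, $k\ge1$. Convexity gives $\eta^k(t)\in X$. For $t\ge0$, define $\xi_e(t)=h_e\eta(t-\tau_e(t))$. Then $z(t)\in Z$, $\xi^0=y$, and

$$\dot\xi_e^k=(1-\dot\tau_e)N(\xi_e^{k-1}-\xi_e^k)\qquad(k\ge1).$$

Set

$$U(t)=V(z(t))+\sum_e\int_{t-\tau_e(t)}^tW_e(h_e\eta(s))\,ds.\tag{A.3}$$

For almost every $t\ge0$,

$$\dot U=D_{V,W}(z)+\nabla_{\eta^0}V\cdot w+\sum_e\dot\tau_e\Big[W_e(\xi_e)-N\sum_{k=1}^K\nabla_{\xi^k_e}V\cdot(\xi_e^{k-1}-\xi_e^k)\Big].\tag{A.4}$$

The polynomials have no constant or linear terms. So there is $C\ge1$, independent of the path, with $\dot U\le-|z|^2+C|z||w|+Cd|z|^2$. For $d=1/(4C)$ this gives

$$\dot U\le-\tfrac12|z|^2+C^2|w|^2.$$

Since $|U|$ is bounded by a constant times $1+T$, inequality (3.5) follows.

If $w=0$, then $\eta$ is square integrable and Lipschitz on $[0,\infty)$. Hence $\eta(t)\to0$, and so $z(t)\to0$ and $U(t)\to0$. Therefore

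$$\int_0^\infty|z|^2\le2U(0)\le C'(1+T)\sup_{[-T,0]}|x|^2.$$

The remaining estimate follows from $|x(t)|^2\le|x(0)|^2+2\int_0^\infty|x||F(x,y)|$.

**(a) ⇒ (b).** We may assume $d\le1/2$. Fix $\varepsilon\in(0,1)$ and a smooth map $\tilde F$ with

$$|F(x,y)-\tilde F(x,y)|\le\varepsilon|(x,y)|\quad\text{on }X\times Y.\tag{A.5}$$

To obtain it, use a smooth cutoff to join the linearization of $F$ near the origin to a close polynomial approximation away from it. Below, $C$ denotes constants depending only on $F$, $X$ and the links. Constants $C_\varepsilon$ may also depend on $\tilde F$. Neither kind depends on $H$.

Suppose that (b) fails at order $H$. For $H\ge C$ we construct a path as in (a) with

$$\langle|x|^2\rangle>0,\qquad\langle|w|^2\rangle\le(C\varepsilon^2+C_\varepsilon/H)\,\langle|x|^2\rangle.\tag{A.6}$$

For small $\varepsilon$ and then large $H$, this contradicts (3.3). If $F$ is $C^2$, the argument works with $\tilde F=F$ and $\varepsilon=0$, which gives the stated bound on the order.

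*Step 1: a dual functional.* Let $\mathcal Q$ be the space of continuous functions $\psi$ on $Z$ with $\psi(z)=Q_\psi(z)+o(|z|^2)$ at the origin, for some quadratic form $Q_\psi$. For $\psi\in\mathcal Q$, the function $\psi(r\theta)/r^2$ extends continuously to the compact set

$$\hat Z=\{(r,\theta):r\ge0,\ |\theta|=1,\ r\theta\in Z\},$$

with value $Q_\psi(\theta)$ at $r=0$.

The functions $D_{V,W}$, for polynomials without constant or linear terms, form a linear subspace of $\mathcal Q$. By Fact II and scaling, none has a strictly negative extension. The Hahn–Banach and Riesz theorems give a probability measure on $\hat Z$ that annihilates all these extensions.

Divide its part on $r>0$ by $r^2$ to obtain a measure $\mu$ on $Z\setminus\{0\}$, possibly of infinite mass. Let $G$ be a centered Gaussian vector whose covariance is the integral of $\theta\theta^{\mathsf T}$ over the part on $r=0$. Then

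$$\mathbb E\psi:=\int\psi\,d\mu+\mathrm E\,Q_\psi(G)$$

is a positive linear functional on $\mathcal Q$, with $\mathbb E|z|^2=1$ and $\mathbb E D_{V,W}=0$. It has two properties.

**(P1)** $\mathbb E\mathcal LV=0$ for every storage function $V$ that is $C^2$ near $Z$ and satisfies $V(0)=0$, $\nabla V(0)=0$.

Indeed, approximate $V$ in $C^2$ by polynomials without constant or linear terms. The resulting error in $\mathcal LV/|z|^2$ tends uniformly to zero.

**(P2)** The images of $\mu$ under $z\mapsto h_e\eta$ and $z\mapsto\xi_e$ agree away from the origin. The two images of $G$ have the same law.

For the first assertion, use $W_e(s)=|s|^4p(s)$ with arbitrary polynomials $p$. Then use quadratic $W_e$ to equate the covariances.

*Step 2: the chain records an approximate trajectory.* For continuous vector functions that vanish and are differentiable at the origin, put $\|\psi\|=(\mathbb E|\psi|^2)^{1/2}$. This seminorm satisfies the Cauchy–Schwarz inequality.

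Suppose that the components of $\psi$ are $C^2$ storage functions, $\psi(0)=0$, and $\mathcal L\psi=N(\chi-\psi)$. Then, for every $M>0$,

$$\|\psi\|\le\|\chi\|,\qquad\text{and}\qquad|\chi|\le M\ \ \mu\text{-a.e.}\ \Longrightarrow\ |\psi|\le M\ \ \mu\text{-a.e.}\tag{A.7}$$

The first assertion follows from (P1) with $V=|\psi|^2$. For the second, use $V=\max\{0,|\psi|^2-M^2\}^3$. Then $\mathcal LV$ vanishes where $|\psi|\le M$, in particular near the origin, and is negative at $\mu$-almost every other point.

Define

$$v^0=F(\eta^0,\xi^0),\qquad v^k=N(\eta^{k-1}-\eta^k),\qquad u^k=N(\xi^{k-1}-\xi^k)\quad(1\le k\le K),$$

and put $a=\|\eta^0\|$. For $k\ge1$ we have $\mathcal L\eta^k=N(\eta^{k-1}-\eta^k)$ and $\mathcal Lv^k=N(v^{k-1}-v^k)$. By (A.7), $\|\eta^k\|\le a$, and by (P2), $\|\xi^k\|\le Ca$. Thus $\|v^0\|\le Ca$, while $|v^0|\le C$ everywhere. Applying (A.7) and (P2) again gives

$$\|\eta^k\|,\ \|\xi^k\|,\ \|v^k\|,\ \|u^k\|\le Ca,\qquad|v^k|,\ |u^k|\le C\quad\mu\text{-a.e.}\tag{A.8}$$

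In particular $a>0$, because $\mathbb E|z|^2=1$.

By (P1), $\mathbb E(\eta^k\cdot v^k)=0$. Hence $\|\eta^{k-1}\|^2=\|\eta^k\|^2+N^{-2}\|v^k\|^2$. Since $K/N^2=1/H$,

$$\|\eta^k\|^2\ge(1-C/H)a^2.\tag{A.9}$$

Now put $\Delta^k=v^k-\tilde F(\eta^k,\xi^k)$. By (A.5), $\|\Delta^0\|\le C\varepsilon a$. Taylor's formula gives

$$\tilde F(\eta^{k-1},\xi^{k-1})=\tilde F(\eta^k,\xi^k)+N^{-1}\tilde F'(\eta^k,\xi^k)(v^k,u^k)+\rho^k,$$

with $|\rho^k|\le C_\varepsilon N^{-2}(|v^k|^2+|u^k|^2)$. Consequently,

$$\mathcal L\Delta^k=N(\Delta^{k-1}+\rho^k-\Delta^k)\qquad(k\ge1).$$

The function $|\rho^k|^2$ has zero quadratic part, so only $\mu$ contributes to its value under $\mathbb E$. The two parts of (A.8) then give $\|\rho^k\|\le C_\varepsilon N^{-2}a$. By (A.7) and induction,

$$\|\Delta^k\|\le(C\varepsilon+C_\varepsilon/H)\,a.\tag{A.10}$$

*Step 3: episodes.* For $z\in Z$, define piecewise linear functions $x_z$ and $y_z$ on $[0,H+2]$. They vanish at both endpoints and take the values $\eta^k$ and $\xi^k$ at time $1+(K-k)/N$, for $k=0,\dots,K$. By convexity they take values in $X$ and $Y$. On the segment from $\eta^k$ to $\eta^{k-1}$ we have $\dot x_z=v^k$. Therefore $\int|\dot x_z-\tilde F(x_z,y_z)|^2\le\mathcal R(z)$, where

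$$\mathcal R(z)=\frac2N\sum_{k=1}^K|\Delta^k|^2+\frac{C_\varepsilon}{N^3}\sum_{k=1}^K\big(|v^k|^2+|u^k|^2\big)+C_\varepsilon\sum_{k\in\{0,K\}}\big(|\eta^k|^2+|\xi^k|^2\big).$$

The last sum accounts for the first and last unit of time. Also,

$$\mathcal M(z):=\int|x_z|^2\ge\frac1N\sum_{k=1}^K\Big(\tfrac12|\eta^k|^2-N^{-2}|v^k|^2\Big).$$

Both $\mathcal R$ and $\mathcal M$ belong to $\mathcal Q$. For $H\ge C$, estimates (A.8)–(A.10) give

$$\mathbb E\mathcal R\le(C\varepsilon^2H+C_\varepsilon)a^2,\qquad\mathbb E\mathcal M\ge Ha^2/4.\tag{A.11}$$

*Step 4: finitely many episodes.* For small $r>0$, let $G_r=G\,\mathbf 1_{\{|G|\le r^{-1/2}\}}$ and

$$\mu_r=\mu|_{\{|z|>r\}}+r^{-2}\,\mathrm{Law}(rG_r).$$

This is a finite measure on $Z$, because 0 is an interior point. By dominated convergence, $\int\psi\,d\mu_r\to\mathbb E\psi$ for all $\psi\in\mathcal Q$ as $r\to0$.

The transport cost between the images of $\mu_r$ under $h_e\eta$ and $\xi_e$ tends to zero. For the first summand, the images agree outside the closed ball of radius $r$, by (P2). Their remainders have equal mass and can be coupled at cost at most

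$$2\int_{|h_e\eta|\le r}|h_e\eta|^2d\mu+2\int_{|\xi_e|\le r}|\xi_e|^2d\mu\longrightarrow0.$$

For the second summand, (P2) bounds the cost by $4\,\mathrm E|G-G_r|^2$, which also tends to zero.

Approximate $\mu_r$ weakly by sums of atoms of equal weight and apply (T). For any $\delta>0$ we obtain finitely many points $z_\omega=(\eta(\omega),\xi(\omega))\in Z$, $\omega\in\Omega$, a weight $\lambda>0$ and permutations $\pi_e$ of $\Omega$ such that

$$
\begin{gathered}
\lambda\sum_\omega\mathcal R(z_\omega)\le\mathbb E\mathcal R+\delta,\qquad\lambda\sum_\omega\mathcal M(z_\omega)\ge\mathbb E\mathcal M-\delta,\\
\lambda\sum_{\omega,e}|\xi_e(\omega)-h_e\eta(\pi_e\omega)|^2\le\delta.
\end{gathered}\tag{A.12}
$$

*Step 5: the path.* Apply Lemma A.1 with $\ell\equiv H+2$ and $d'=0$, so that $\beta(\pi_e)=0$. Let $\tau_e$ be the lag associated with $\pi_e$. On each interval labelled $\omega$, let $x$ be a translate of $x_{z_\omega}$. Episodes begin and end at 0, so $x$ is Lipschitz and periodic.

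At a nonexceptional time with offset $s$ in such an interval, $y_e=h_ex_{z_{\pi_e\omega}}(s)$. This differs from the $e$-component of $y_{z_\omega}(s)$ by at most $|\xi_e(\omega)-h_e\eta(\pi_e\omega)|$. At all times, $\tilde w:=\dot x-\tilde F(x,y)$ is bounded by a constant independent of the lags and of the order of the episodes.

Put $\Lambda=\lambda|\Omega|(H+2)$. Taking the exceptional density sufficiently small, we get

$$\Lambda\langle|\tilde w|^2\rangle\le2\mathbb E\mathcal R+C_\varepsilon H\delta,\qquad\Lambda\langle|x|^2\rangle\ge\mathbb E\mathcal M-\delta.\tag{A.13}$$

For small $\delta$, (A.11) now gives $\langle|x|^2\rangle>0$ and $\langle|\tilde w|^2\rangle\le(C\varepsilon^2+C_\varepsilon/H)\langle|x|^2\rangle$. Finally, $|w|\le|\tilde w|+\varepsilon|(x,y)|$, and a change of variables gives $\langle|y_e|^2\rangle\le2\langle|x|^2\rangle$ because $d\le1/2$. This proves (A.6). ◁

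**Proof of Theorem 3.2:** Suppose that $c(\eta^0)+D_{V,W}\le\gamma$ on $Z$. Identity (A.4) holds for arbitrary polynomials. Along a path with drift at most $d$, it gives

$$c(x)+\dot U\le\gamma+C_{V,W}(d+|w|).$$

Averaging and using $\langle|w|\rangle\le\langle|w|^2\rangle^{1/2}$, we obtain $J_c^{\rm slow}\le\gamma_H$ for every $H$.

It remains to show that $\limsup_H\gamma_H\le J_c^{\rm slow}$. Both quantities change by at most $\max|c-c'|$ when $c$ is replaced by $c'$. We may therefore assume that $c$ is a polynomial. Constants may now depend on $c$.

By (M), there is a probability measure $\mu$ on $Z$ with $\int c(\eta^0)\,d\mu=\gamma_H$ and $\int D_{V,W}\,d\mu=0$ for all polynomial $V,W$. Its images under $h_e\eta$ and $\xi_e$ coincide. The functional $\mathbb E\psi=\int\psi\,d\mu$ satisfies (P1) and (P2), with $G=0$. Hence estimates (A.8)–(A.11) hold, now with $0\le a\le C$.

Taylor's formula and (A.8) give, $\mu$-almost everywhere,

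$$\big|c(\eta^{k-1})-c(\eta^k)-N^{-1}\mathcal L[c(\eta^k)]\big|\le CN^{-2}.$$

Integrating and summing, we find $|\int c(\eta^k)\,d\mu-\gamma_H|\le C/H$ for all $k\le K$. Using $|v^k|\le C$ once more,

$$\int_Z\Big(\frac1{H+2}\int_0^{H+2}c(x_z(s))\,ds\Big)d\mu(z)\ge\gamma_H-C/H.$$

The inner average is continuous in $z$. Approximate $\mu$ weakly by empirical probability measures. By (T), we obtain (A.12) with $\lambda=1/|\Omega|$ and arbitrarily small $\delta$, while changing the last integral by at most $1/H$. For any prescribed $d\in(0,1)$, the construction in Step 5 of the previous proof and (A.13) then give a path with drift at most $d$ and

$$\langle c(x)\rangle\ge\gamma_H-C/H,\qquad\langle|w|^2\rangle\le C\varepsilon^2+C_\varepsilon/H.$$

Given any positive bounds on drift and mean-square mistakes, we can choose $\varepsilon$ so that these paths meet them for all large $H$. Hence $\limsup_H\gamma_H\le J_c^{\rm slow}$. ◁
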